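\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\uf}{\underline f}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Recursive Binary Identification under Unknown Data Tampering with Few or No Inserted Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider online identification of a linear system from binary outputs that are flipped with unknown constant probabilities $p,q$, where $p+q\ne1$. The regressors are bounded, the parameter lies in a known convex compact set, and the known noise density is bounded above and away from zero on the working interval. The existing guarantee without persistent excitation relies on inserting known bits at a constant rate. We replace this requirement by a weaker calibration condition. Under it, and for Lipschitz densities, a Newton-type algorithm with fixed memory attains squared error $O(\log n/\lambda_{\min})$ and regret $O(\log n)$ almost surely. Periodic insertion implies the condition. It also holds with no insertion at all if the noise law is fixed and analytic, the sign of $1-p-q$ is known, and the regressor has a fresh random component, with infinite support, in one direction that affects the output. A second algorithm needs no calibration condition and has an error bound for every insertion schedule. Its memory is polylogarithmic for a fixed analytic noise law. For a class of polynomially decaying random inputs and smooth nondegenerate noise, we determine the optimal error exponent as a function of the number of inserted bits.
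\end{abstract}

\section{Introduction}

Many cyber--physical systems observe a plant through threshold sensors and send the resulting bits over links that an attacker can reach. The estimator then faces two distortions. Quantization keeps one bit of each output, and tampering changes the frequency of that bit by an unknown amount.

The first distortion has been studied extensively since \cite{WZY}. Under feedback, persistent excitation (PE) often fails, and the benchmark is the bound $O(\log\lambda_{\max}/\lambda_{\min})$ of Lai and Wei \cite{LW} for the squared error of least squares. Here $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the regressor Gram matrix. Zhang, Zhao and Guo \cite{ZZG} obtained this bound from binary outputs by a projected quasi-Newton recursion.

Offline methods for tampered bits appear in \cite{GWXZ,TIM}. The work closest to ours is that of Guo, Pei, Xue, Zhao and Zhang \cite{G}. For unknown flipping probabilities, their Theorem~7 states the Lai--Wei bound and logarithmic regret, and their Theorem~8 deduces a tracking bound. Their algorithm measures the attack by inserting known bits periodically, so it uses a number of insertions linear in the sample size $n$. The later distributed \cite{GZ} and privacy-preserving \cite{WKGZ} algorithms take the probabilities as known.

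Insertion consumes bandwidth, presumes that the attacker treats known bits like data, and is unavailable when labels are falsified at their source. It is also not always necessary. Hausman, Abrevaya and Scott-Morton \cite{HAS} showed that, for independent data with $p+q<1$, the nonlinearity of the noise distribution can identify misclassification probabilities. Nonlinear least squares can also be analyzed under feedback \cite{Lai,RVR}. These methods store the whole record and solve a nonconvex problem in all the unknowns. Our aim is to obtain the guarantees of \cite{G} recursively, using whatever information on the attack the data already contain.

Under the boundedness and known-noise Assumptions A1--A2 below, we prove the following.

\begin{itemize}
\item For Lipschitz noise densities, an algorithm with $O(d^2)$ memory in dimension $d$ has squared error $O(\log n/\lambda_{\min})$ and regret $O(\log n)$ under a calibration condition (Theorem~\ref{main}). The tracking bound follows. The condition covers periodic insertion. For a fixed analytic noise law and known sign of $1-p-q$, it also covers a class of non-PE feedback systems with no insertion (Proposition~\ref{cal}).

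\item A second algorithm has squared error $O(\log n/\Lambda_n)$ for every insertion schedule and every bounded feedback design, where $\Lambda_n$ measures the excitation that a change of attack cannot imitate (Theorem~\ref{general}). For a fixed analytic noise law it stores $O((d+\log^3n)^2)$ numbers.

\item For random inputs of size $t^{-\alpha}$, with $0<\alpha<1/2$ and $\alpha\ne1/4$, and about $n^\beta$ insertions, the optimal exponent of the squared error is $\min\{1-2\alpha,\max\{1-4\alpha,\beta\}\}$. This holds under the smoothness and nondegeneracy conditions of Theorem~\ref{trade}.
\end{itemize}

Two differences from \cite{G} should be kept in mind. We assume an upper bound on the density and, in the first result, a Lipschitz bound. Also, our numerator is $\log n$ where \cite{G} has $\log\lambda_{\max}$. The two have the same order whenever $\lambda_{\max}$ grows at least like a power of $n$, which includes the insertion-free case of Proposition~\ref{cal}. For slower growth, Example~4 shows that the bound printed in \cite[Theorem~7]{G} can fail.

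Section~2 sets out the model and the calibration condition. Sections~3 and~4 present the two algorithms. Section~5 contains examples, Section~6 concludes, and the appendices hold the remaining proofs.

\textbf{Notation:} $\|x\|_V^2=x^TVx$, and $\Pi_V$ is the projection onto the parameter set $\Theta$ in this norm. The letters $K$ and $\gamma$ denote finite positive constants that may change between occurrences. In almost sure statements they may depend on the sample path.

\section{Model Formulation and Identifiability}

\subsection{Model Description with an Arbitrary Insertion Schedule}

The index $k\ge1$ counts transmitted bits. In a \emph{sensor slot},
\[
y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad s^0_{k+1}=I_{[y_{k+1}\le C]},
\]
where $\theta\in\R^d$ is unknown and $C$ is known. In an \emph{insertion slot}, $s^0_{k+1}$ is a known bit $b_k$, and we put $\varphi_k=0$. There may be no insertion slots. For the periodic scheme of \cite{G}, our clock and the sample count differ by a factor of at most two.

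Let $\{\F_k\}$ be a filtration to which the noise and the received bits $s_k$ are adapted. Let $F_k$ be the distribution function of $w_{k+1}$ given $\F_k$. The slot type, $b_k$, $\varphi_k$ and $F_k$ are $\F_k$-measurable and known to the estimator. The attack is
\[
P(s_{k+1}=0\mid \F_k,\,s^0_{k+1}=1)=p,\qquad P(s_{k+1}=1\mid \F_k,\,s^0_{k+1}=0)=q .
\]
Put $\kappa=1-p-q$, assumed nonzero, and write $c=(q,\kappa)$ and $\vt=(\theta,c)$. Define
\[
\K_\pm=\{(q',\kappa'):\ q',\,q'+\kappa'\in[0,1],\ \pm\kappa'>0\}.
\]
The set of candidate attacks is $\K=\K_+\cup\K_-$, or the appropriate half if the sign of $\kappa$ is known. No lower bound on $|\kappa|$ needs to be known.

\medskip\noindent\textbf{Assumption A1.} $\theta$ belongs to a known convex compact set $\Theta$. For known $B,M>0$, we have $\|\theta'\|\le B$ on $\Theta$ and $\|\varphi_k\|\le M$.

\smallskip\noindent\textbf{Assumption A2.} On $\J=[C-MB,C+MB]$, each $F_k$ has a continuous density with $0<\uf\le f_k\le\bar f$, for known constants $\uf,\bar f$.

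\smallskip\noindent\textbf{Assumption A3.} Each $f_k$ is $\ell$-Lipschitz on $\J$, for a known $\ell>0$.

\subsection{Identifiability Analysis}

Let $X_k(\theta')=F_k(C-\varphi_k^T\theta')$ in sensor slots and $X_k(\theta')=b_k$ in insertion slots. For $\vt'=(\theta',c')\in\Theta\times\K$ set
\[
\mu_k(\vt')=q'+\kappa'X_k(\theta'),\qquad \mu_k=\mu_k(\vt)=\E(s_{k+1}\mid\F_k).
\]
A set $I$ of slots separates $\vt'$ from the truth by the amount
\[
D_I(\vt')=\sum_{k\in I}(\mu_k(\vt')-\mu_k)^2 .
\]
We write $D_n$ when $I=\{1,\dots,n\}$, and call $I_j=\{2^j,\dots,2^{j+1}-1\}$ the $j$th block.

\begin{definition}
The \emph{calibration condition} holds if, almost surely, there is $\gamma>0$ such that for all large $j$,
\begin{equation}\label{CC}
D_{I_j}(\vt')\ge\gamma2^j\|c'-c\|^2-1\qquad\text{for all }\vt'\in\Theta\times\K .
\end{equation}
\end{definition}

Only the two attack coordinates appear on the right of \eqref{CC}. The system parameter may be excited arbitrarily weakly.

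\begin{proposition}[Sources of Calibration]\label{cal}
Under Assumptions A1--A2, the calibration condition holds in each of the following cases.

\emph{(a)} Both bit values are inserted periodically.

\emph{(b)} The sign of $\kappa$ is known, and $F_k=F$ is a fixed distribution function that is real-analytic on $\R$. On a nonrandom set of sensor slots filling at least a fixed positive fraction of every large block,
\[
\varphi_k=\varphi_k^0+v_k\varphi_k^1,\qquad |\theta^T\varphi_k^1|\ge b_*,
\]
for a constant $b_*>0$. Here $\varphi_k^0,\varphi_k^1$ are uniformly bounded and measurable with respect to a $\sigma$-field $\mathcal G_k$ with $\F_{k-1}\subset\mathcal G_k\subset\F_k$. The scalar $v_k$ is independent of $\mathcal G_k$ and has a fixed law $\nu$ with compact infinite support.
\end{proposition}

\begin{proof} See Appendix~B. \end{proof}

\begin{remark}
The sign in (b) cannot simply be omitted. Suppose the noise is symmetric about zero and the regressor contains a constant. Negating $C-\varphi_k^T\theta$ and replacing $c$ by $(q+\kappa,-\kappa)$ then leaves the law of the sensor data unchanged.
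\end{remark}

\section{Second-order Identification Algorithm with Fixed Memory}

\subsection{Motivation and the Basic Filter}

The recursions of \cite{ZZG,G} use the monotonicity of $\mu_k$ in one linear function of the unknowns. This structure is lost when $c$ is unknown. We recover it by first choosing a forecast $m$ of the next bit and then applying the inverse noise distribution to that forecast. A related use of the inverse link appears in the analysis of single-index models in \cite{GGKS}.

In a sensor slot define $h_k(x)=\uf\,(C-F_k^{-1}(x))$ on $F_k(\J)$, and continue it to $\R$ by its tangent lines. In an insertion slot define $h_k(x)=b_k-x$. With $\rho=\uf/\bar f$, in both cases
\begin{equation}\label{h}
-1\le h_k'\le-\rho,\qquad |h_k(x)|\le1+|x|,\qquad h_k(X_k(\theta'))=\uf\,\varphi_k^T\theta'\quad(\theta'\in\Theta).
\end{equation}
For $m\in[0,1]$ define the residual
\[
e_k(m;\vt')=G_k(m,c')-\uf\,\kappa'\varphi_k^T\theta',\qquad G_k(m,c')=\kappa'h_k\Big(\frac{m-q'}{\kappa'}\Big).
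\]
By \eqref{h} and the mean value theorem, for either sign of $\kappa'$,
\begin{equation}\label{sector}
e_k(m;\vt')=t\,(\mu_k(\vt')-m)\quad\text{for some }t\in[\rho,1].
\end{equation}
Thus the residual is equivalent to the prediction error, and it is affine in $\kappa'\theta'$.

We choose $m$ by defensive forecasting, a method developed by Vovk and coauthors from an idea of Levin; see \cite{CKZV}. Let $\pi$ be a probability measure on $\R^{d+2}$, and let $r_k(m,z)$ be $\F_k$-measurable and continuous in $m$. Starting from $W_{k_0}=1$ at a nonrandom slot $k_0$, put
\begin{align*}
U_k(m,s)&=\int W_k(z)\exp\{(s-m)r_k(m,z)-r_k(m,z)^2/8\}\,\pi(dz),\\
W_{k+1}(z)&=W_k(z)\exp\{(s_{k+1}-m_k)r_k(m_k,z)-r_k(m_k,z)^2/8\}.
\end{align*}
With $H_k(m)=U_k(m,1)-U_k(m,0)$, the forecast is
\begin{equation}\label{rule}
m_k=\begin{cases}0,&H_k(0)\le0,\\ 1,&H_k(0)>0\text{ and }H_k(1)\ge0,\\ \text{the zero of $H_k$ found by bisection},&\text{otherwise.}\end{cases}
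\end{equation}

\begin{lemma}\label{df}
Let Assumptions A1--A2 hold.

\emph{(i)} Rule \eqref{rule} is well defined, and $\int W_k\,d\pi\le1$ for all $k\ge k_0$.

\emph{(ii)} Let $m_k\in[0,1]$ and $r_k$ be any $\F_k$-measurable variables with $|r_k-e_k(m_k;\vt)|\le\Delta_k$. There is $\zeta\ge0$ with $P(\zeta>x)\le e^{-x}$ such that, for all $n$,
\[
\sum_{k=k_0}^n(\mu_k-m_k)^2\le\frac4\rho\Big(\zeta+\sum_{k=k_0}^n\big[(s_{k+1}-m_k)r_k-r_k^2/8\big]\Big)+\frac6{\rho^2}\sum_{k=k_0}^n\Delta_k^2 .
\]
\end{lemma}

To obtain a finite recursion, we linearize in the attack coordinates only. Given an $\F_k$-measurable \emph{anchor} $a=(q_a,\kappa_a)\in\K$, put $x=(m-q_a)/\kappa_a$ and
\[
g_k(m)=mh_k'(x),\qquad \psi_k(m)=\big(-\uf\varphi_k^T,\ -h_k'(x),\ h_k(x)-xh_k'(x)\big)^T.
\]
Take $r_k(m,z)=g_k(m)+\psi_k(m)^Tz$ and write $z(\vt')=(\kappa'\theta',q',\kappa')$. Then $r_k(m,z(\vt'))$ is $e_k(m;\vt')$ with $h_k$ replaced by its tangent at $x$.

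Under A3, $h_k'$ is Lipschitz with constant $L=\ell/\uf^2$. The tangent error is therefore at most $L(m-q'-\kappa'x)^2/(2|\kappa'|)$. Since $m-q'-\kappa'x=(q_a-q')+(\kappa_a-\kappa')x$ and $1+x^2\le2/\kappa_a^2$,
\begin{equation}\label{lin}
|r_k(m,z(\vt'))-e_k(m;\vt')|\le\Delta(c',a):=\frac{L\|c'-a\|^2}{|\kappa'|\kappa_a^2}.
\end{equation}
This error is quadratic in the anchor error and does not involve $\theta'$. Poorly excited directions of $\theta$ therefore do not affect it.

For $\pi=N(0,I)$, the scheme becomes the following \emph{Newton filter}. Start from $\hat z_{k_0}=0$ and $P_{k_0}=I$. Choose $m_k$ by \eqref{rule}, with $H_k$ replaced by
\begin{equation}\label{root}
g_k(m)+\psi_k(m)^T\hat z_k+(\tfrac12-m)\,\psi_k(m)^TP_k\psi_k(m).
\end{equation}
Then, with $g_k=g_k(m_k)$ and $\psi_k=\psi_k(m_k)$, update
\begin{equation}\label{filter}
\begin{aligned}
P_{k+1}&=P_k-\frac{P_k\psi_k\psi_k^TP_k}{4+\psi_k^TP_k\psi_k},\\
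\hat z_{k+1}&=\hat z_k+P_{k+1}\psi_k\big(s_{k+1}-m_k-\tfrac14(g_k+\psi_k^T\hat z_k)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{nf}
Under Assumptions A1--A3, a Newton filter that uses the anchor $a(k)$ in slot $k$ satisfies, for all $n\ge k_0$,
\[
\sum_{k=k_0}^n(\mu_k-m_k)^2\le K\Big(1+\log n+\zeta+\sum_{k=k_0}^n\Delta(c,a(k))^2\Big).
\]
Here $P(\zeta>x)\le e^{-x}$, and $K$ is nonrandom and independent of $k_0$ and of the anchors.
\end{lemma}

Both lemmas are proved in Appendix~A.

\subsection{Algorithm Design}

\textbf{Main idea.} Three Newton filters run in parallel. Two of them carry out a multistart search: an \emph{incumbent} refines the current anchor, and a \emph{challenger} tries a new one. The third, \emph{permanent}, filter is never restarted, so it pays the logarithmic cost in Lemma~\ref{nf} only once. Its forecasts are converted into real-valued outputs for projected least squares.

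\medskip\noindent\textbf{Algorithm 1.} Fix a dense sequence $\{\omega_j\}$ in $\K$. Take $a_0=\bar c_0\in\K$, $\hat\theta_1\in\Theta$ and $V_0=I$. For $j=0,1,\dots$, do the following.

\smallskip\noindent\textbf{Step 1: Forecasting.} Restart the incumbent with anchor $a_j$ and the challenger with anchor $\omega_j$. Give the permanent filter the anchor $a_j$. Run all three on $I_j$.

\smallskip\noindent\textbf{Step 2: Parameter update.} In each slot $k\in I_j$, use the permanent forecast $m_k$ and $\bar c_j=(\bar q_j,\bar\kappa_j)$ to compute
\begin{gather*}
\hat y_k=\uf^{-1}h_k\big((m_k-\bar q_j)/\bar\kappa_j\big),\qquad V_k=V_{k-1}+\varphi_k\varphi_k^T,\\
\hat\theta_{k+1}=\Pi_{V_k}\big(\hat\theta_k+V_k^{-1}\varphi_k(\hat y_k-\varphi_k^T\hat\theta_k)\big).
\end{gather*}

\noindent\textbf{Step 3: Attack estimation.} At the end of the block, each filter uses its own anchor $a$, residuals and forecasts to form
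\[
Q_j(\vt')=\sum_{k\in I_j}r_k(m_k,z(\vt'))^2+2^j\Delta(c',a)^2 .
\]
It selects, measurably, a point $\vt_j^*=(\theta_j^*,c_j^*)$ that minimizes $Q_j$ over $\Theta\times\K$ to within $1$. Its score is
\[
S_j=\sum_{k\in I_j}(s_{k+1}-m_k)^2+Q_j(\vt_j^*).
\]
Let $a_{j+1}$ be the $c_j^*$ of the incumbent or the challenger, whichever has the lower score, with ties going to the incumbent. Let $\bar c_{j+1}$ be the $c_j^*$ of the permanent filter.

\begin{remark}
The data enter $Q_j$ only through the Gram matrix of the vectors $(g_k,\psi_k)$, so the algorithm stores $O(d^2)$ numbers. A slot requires three scalar root searches, rank-one updates and one projection. In the variable $z(\vt')$, minimizing $Q_j$ is a convex problem for each sign of $\kappa'$. Only $O(\log n)$ such problems arise up to time $n$. The algorithm does not use the constant $\gamma$ of \eqref{CC} or the decomposition in Proposition~\ref{cal}(b).
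\end{remark}

\subsection{Convergence Analysis}

Write $\tilde\theta_k=\theta-\hat\theta_k$, and let $R_k=(\varphi_k^T\tilde\theta_k)^2$ be the regret in slot $k$.

\begin{theorem}[Estimation Error and Regret]\label{main}
Let Assumptions A1--A3 and the calibration condition hold. Then Algorithm~1 satisfies, almost surely,
\[
\|\tilde\theta_{n+1}\|^2=O\Big(\frac{\log n}{\lambda_{\min}(V_n)}\Big),\qquad \sum_{k=1}^nR_k=O(\log n),\qquad \|\bar c_j-c\|^2=O(j2^{-j}).
\]
In case \emph{(b)} of Proposition~\ref{cal}, no insertion is needed, and $\log n$ may be replaced by $\log\lambda_{\max}(V_n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Block fits.} For any of the three filters, put $E_j=\sum_{k\in I_j}(\mu_k-m_k)^2$. By \eqref{sector} and \eqref{lin},
\begin{align*}
\rho|\mu_k(\vt')-m_k|&\le|r_k(m_k,z(\vt'))|+\Delta(c',a),\\
|r_k(m_k,z(\vt))|&\le|\mu_k-m_k|+\Delta(c,a).
\end{align*}
Squaring, summing and using $Q_j(\vt_j^*)\le Q_j(\vt)+1$ gives
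\begin{align}
D_{I_j}(\vt_j^*)&\le2E_j+4\rho^{-2}Q_j(\vt_j^*),\label{q1}\\
Q_j(\vt_j^*)&\le2E_j+3\cdot2^j\Delta(c,a)^2+1.\label{q2}
\end{align}

\emph{Step 2: Comparison of scores.} Let $\varepsilon_{k+1}=s_{k+1}-\mu_k$ and $N_j=\sum_{k\in I_j}\varepsilon_{k+1}^2$. The quantity $N_j$ is common to all filters. For each restarted filter, apply Lemma~\ref{nf}, and apply inequality \eqref{ville} of Appendix~A with $r_k=\pm2(\mu_k-m_k)$. Since $\sum_je^{-j}<\infty$, almost surely for all large $j$,
\[
E_j\le K\big(j+2^j\Delta(c,a)^2\big),\qquad \Big|2\sum_{k\in I_j}(\mu_k-m_k)\varepsilon_{k+1}\Big|\le\tfrac12E_j+j .
\]
Expanding the squares in $S_j$ and using \eqref{q2}, we obtain
\[
\tfrac12E_j+Q_j(\vt_j^*)-j\le S_j-N_j\le K\big(j+2^j\Delta(c,a)^2\big).
\]
The winning score obeys the upper bound for both anchors. Combine the lower bound for the winner with \eqref{q1} and \eqref{CC}. With $\sigma_j=\|a_j-c\|$, this yields
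\begin{equation}\label{rec}
\sigma_{j+1}^2\le Kj2^{-j}+K\min\{\Delta(c,a_j),\Delta(c,\omega_j)\}^2 .
\end{equation}

\emph{Step 3: Convergence of the anchors.} If $\|a-c\|\le|\kappa|/2$, then $\Delta(c,a)\le4L|\kappa|^{-3}\|a-c\|^2$. Put $t_j=\min\{\sigma_j,\|\omega_j-c\|\}$. By \eqref{rec}, there is $\sigma_*>0$ such that, for large $j$,
\[
t_j\le\sigma_*\quad\Longrightarrow\quad\sigma_{j+1}^2\le Kj2^{-j}+t_j^2/4\le\sigma_*^2 .
\]
Since $\K$ has no isolated points, $\|\omega_j-c\|\le\sigma_*$ infinitely often. Hence $\sigma_j\le\sigma_*$ for all large $j$. From then on,
\[
2^{j+1}\sigma_{j+1}^2\le2Kj+\tfrac12\,2^j\sigma_j^2 .
\]
It follows that $\sigma_j^2=O(j2^{-j})$, and therefore
\begin{equation}\label{sum}
\sum_j2^j\Delta(c,a_j)^2<\infty .
\end{equation}

\emph{Step 4: The permanent filter.} From now on, $m_k$ and $E_j$ refer to this filter. Lemma~\ref{nf} and \eqref{sum} give $\sum_{j\le J}E_j=O(J)$. By \eqref{CC}, \eqref{q1} and \eqref{q2}, for large $j$,
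\[
2^j\|\bar c_{j+1}-c\|^2\le K\big(E_j+2^j\Delta(c,a_j)^2+1\big).
\]
Thus $\sum_{j\le J}2^j\|\bar c_j-c\|^2=O(J)$. This proves the claim on $\bar c_j$, and it shows that $\inf_j|\bar\kappa_j|>0$.

Let $\tilde y_k=\hat y_k-\varphi_k^T\theta$. By \eqref{h}, for $k\in I_j$,
\[
\uf\,|\tilde y_k|\le\Big|\frac{m_k-\bar q_j}{\bar\kappa_j}-X_k(\theta)\Big|\le\frac{|m_k-\mu_k|+\sqrt2\,\|\bar c_j-c\|}{|\bar\kappa_j|}.
\]
Consequently $\sum_{k\le n}\tilde y_k^2=O(\log n)$.

\emph{Step 5: The parameter update.} Put $\iota_k=\hat y_k-\varphi_k^T\hat\theta_k=\varphi_k^T\tilde\theta_k+\tilde y_k$. The projection is nonexpansive in $\|\cdot\|_{V_k}$, so
\begin{align*}
\|\tilde\theta_{k+1}\|_{V_k}^2&\le\|\tilde\theta_k-V_k^{-1}\varphi_k\iota_k\|_{V_k}^2\\
&=\|\tilde\theta_k\|_{V_{k-1}}^2+\tilde y_k^2-(1-\varphi_k^TV_k^{-1}\varphi_k)\,\iota_k^2 .
\end{align*}
Here $1-\varphi_k^TV_k^{-1}\varphi_k=(1+\varphi_k^TV_{k-1}^{-1}\varphi_k)^{-1}\ge(1+M^2)^{-1}$. Summing and using $R_k\le2\iota_k^2+2\tilde y_k^2$ gives
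\[
\|\tilde\theta_{n+1}\|_{V_n}^2+\sum_{k\le n}R_k=O(\log n).
\]

Finally, in case (b), $\E[(\theta^T\varphi_k)^2\mid\mathcal G_k]\ge b_*^2\operatorname{Var}(v_k)$ on a positive fraction of the slots. The martingale strong law then gives $\lambda_{\max}(V_n)\ge\gamma n$ for large $n$.
\end{proof}

\begin{corollary}[Tracking Error]\label{track}
Under the conditions of Theorem~\ref{main}, suppose that $\sup_k\E(w_{k+1}^2\mid\F_k)<\infty$ and that the controller enforces $\varphi_k^T\hat\theta_k+\E(w_{k+1}\mid\F_k)=y_{k+1}^*$ in sensor slots. Let $\bar w_{k+1}=w_{k+1}-\E(w_{k+1}\mid\F_k)$. Then, with sums over the sensor slots $k\le n$,
\[
\sum(y_{k+1}-y_{k+1}^*)^2=\sum\bar w_{k+1}^2+O(\log n)\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
We have $y_{k+1}-y_{k+1}^*=\varphi_k^T\tilde\theta_k+\bar w_{k+1}$. The martingale with increments $\varphi_k^T\tilde\theta_k\bar w_{k+1}/(1+\sum_{i\le k}R_i)$ has summable conditional variances, so it converges. Summation by parts bounds the cross term by $O(1+\sum_{k\le n}R_k)$.
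\end{proof}

If a conditional noise moment of order above four is uniformly bounded, the martingale law of the iterated logarithm applies to the centered terms $\bar w_{k+1}^2$. This gives the $O(\sqrt{\log\log n/n})$ bound of \cite[Theorem~8]{G} for the average tracking error in excess of the noise variance.

\section{Identification without the Calibration Condition}

\subsection{Algorithm Design}

If \eqref{CC} fails, there may be no accurate anchor. We then average over the two attack coordinates instead of linearizing in them.

Let $\tilde G_k(m,c')$ be an approximation of $G_k$, continuous in $m$, such that
\begin{equation}\label{approx}
\sup_{m\in[0,1]}|\tilde G_k(m,c')-G_k(m,c')|\le\Delta_k(|\kappa'|),\qquad\sum_k\Delta_k(t)<\infty\quad(t>0).
\end{equation}
The $\Delta_k$ are known, nonrandom, nonincreasing functions. The exact choice $\tilde G_k=G_k$, $\Delta_k=0$ is always allowed. Approximation serves only to reduce memory.

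\medskip\noindent\textbf{Algorithm 2.} For $z=(\xi,c')$, take
\[
r_k(m,z)=\tilde G_k(m,c')-\uf\,\varphi_k^T\xi,\qquad\pi=N(0,I_d)\otimes\mathrm{Uniform}(\K).
\]
Generate $m_k$ by \eqref{rule}, starting at $k_0=1$. Output a point $\hat\vt_{n+1}=(\hat\theta_{n+1},\hat c_{n+1})$ that minimizes
\[
\bar Q_n(\vt')=\sum_{k\le n}r_k(m_k,z(\vt'))^2+\sum_{k\ge1}\Delta_k(|\kappa'|)^2
\]
over $\Theta\times\K$ to within $1$.

\medskip
The integral over $\xi$ is Gaussian, and $\bar Q_n$ is a convex quadratic in $\theta'$. Numerical integration and nonconvex search are thus confined to two variables, whatever $d$ is. We do not claim a bounded cost per slot for this algorithm.

\subsection{Convergence Analysis}

Define
\[
\Lambda_n=\inf\big\{D_n(\vt')/\|\theta'-\theta\|^2:\ \vt'\in\Theta\times\K,\ \theta'\ne\theta\big\}.
\]

\begin{theorem}[Arbitrary Insertion Schedules]\label{general}
Under Assumptions A1--A2, for every insertion schedule, Algorithm~2 satisfies
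\[
\sum_{k\le n}(\mu_k-m_k)^2+D_n(\hat\vt_{n+1})=O(\log n),\qquad\Lambda_n\|\tilde\theta_{n+1}\|^2=O(\log n)\quad\text{a.s.}
\]
If $F_k=F$ is fixed and real-analytic near $\J$, these bounds hold for a version that stores $O((d+\log^3n)^2)$ recursively updated statistics.
\end{theorem}

\begin{proof}
Write $e_k=e_k(m_k;\vt)$, so that $|e_k|\le1$. By \eqref{h}, $G_k(m,\cdot)$ is Lipschitz near $c$, uniformly in $k$ and $m$. For large $n$ and every $z\in\R^d\times\K$ within $1/n$ of $z(\vt)$,
\[
\sum_{k\le n}|r_k(m_k,z)-e_k|\le\sum_{k\le n}\big(K/n+\Delta_k(|\kappa|/2)\big)\le K .
\]
For these $z$, $\log W_{n+1}(z)$ differs by a bounded amount from $\sum_{k\le n}[(s_{k+1}-m_k)e_k-e_k^2/8]$. They have $\pi$-measure at least $\gamma n^{-d-2}$, even when $c$ is on the boundary of $\K$. By Lemma~\ref{df}(i), the last sum is at most $(d+2)\log n+K$. Lemma~\ref{df}(ii) with $r_k=e_k$ now gives $\sum_{k\le n}(\mu_k-m_k)^2=O(\log n)$.

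It follows from \eqref{sector} and \eqref{approx} that $\bar Q_n(\hat\vt_{n+1})\le\bar Q_n(\vt)+1=O(\log n)$. As in \eqref{q1},
\[
D_n(\hat\vt_{n+1})\le2\sum_{k\le n}(\mu_k-m_k)^2+4\rho^{-2}\bar Q_n(\hat\vt_{n+1})=O(\log n).
\]
The error bound follows from the definition of $\Lambda_n$.

For the memory claim, note that this argument uses no property of $h_k$ beyond \eqref{h}. Replace $\uf,\bar f$ by $\uf/2,2\bar f$. Then $h_0(x)=\uf(C-F^{-1}(x))$ is analytic, with $-1\le h_0'\le-\rho$, on an open interval containing $F(\J)$. Choose a cutoff $0\le\chi\le1$ of Gevrey order two, supported in that interval and equal to $1$ on $F(\J)$. The usual construction from $e^{-1/x}$ gives one. In sensor slots, use the extension $h$ of $h_0|_{F(\J)}$ with
\[
h'=\chi h_0'-(1-\chi).
\]
It satisfies \eqref{h}, and $\sup|h^{(i)}|\le A^ii^{2i}$ for all $i\ge1$, with $A$ determined by $F$ and $\chi$. The sensor-slot function $G(\cdot,c')$ therefore has $i$th derivative at most $(A/|\kappa'|)^ii^{2i}$ in absolute value.

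We use \cite[Theorem~7.2]{Tr}: if the $i$th derivative of a smooth function on $[-1,1]$ has total variation $V$, with $i\ge1$, then its Chebyshev series truncated at degree $N>i$ has uniform error at most $2V/(\pi i(N-i)^i)$. Rescale to $[0,1]$, take $i=\lceil\log(k+1)\rceil$, and let $\tilde G_k(\cdot,c')$ be the truncation at $N=i^3+i$. The error is at most
\[
\Delta_k(|\kappa'|)=(4A/|\kappa'|)^{i+1}\,i^{2-i}.
\]
This is $O(k^{-2})$ for each fixed $\kappa'$, so \eqref{approx} holds. In insertion slots, keep the exact function $G_k=q'+\kappa'b_k-m$.

Now $r_k(m_k,z)=\Psi_k^TZ(z)$. The known vector $Z(z)$ lists $\xi,q',\kappa',1$ and the Chebyshev coefficients of $G(\cdot,c')$. The data vector $\Psi_k$ vanishes beyond its first $d+O(\log^3(k+1))$ entries. Hence $W_{n+1}$ and $\bar Q_n$ depend on the data only through $\sum_{k\le n}\Psi_k\Psi_k^T$ and $\sum_{k\le n}(s_{k+1}-m_k)\Psi_k$.
\end{proof}

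\begin{remark}
We always have $|\kappa|\uf\,|\varphi_k^T(\theta'-\theta)|\le|\mu_k(\vt')-\mu_k|+\sqrt2\|c'-c\|$. Periodic insertion gives $n\|c'-c\|^2\le KD_n(\vt')$ for large $n$, and hence $\Lambda_n\ge\gamma\lambda_{\min}(\sum_{k\le n}\varphi_k\varphi_k^T)$. So Theorem~\ref{general} also contains the error bound for periodic insertion, without A3. A logarithmic bound on $D_n$ is known for batch nonlinear least squares \cite{RVR}. Theorem~\ref{general} adds the reduction to two nonconvex variables and, for analytic noise, to polylogarithmic memory.
\end{remark}

\subsection{The Number of Inserted Bits Required}

We now evaluate $\Lambda_n$ for FIR systems with decaying inputs and prove a lower bound with the same exponent.

Let the $t$th sensor slot have regressor $(u_t,\dots,u_{t-d+1})^T$, where $u_t=t^{-\alpha}v_t$ for $t\ge1$ and $u_t=0$ otherwise. The $v_t$ are i.i.d., bounded, independent of the noise and the attack, and have at least three support points. The schedule is nonrandom, with at most one insertion per sensor slot. For $0<\beta\le1$, the numbers of inserted zeros and of inserted ones up to slot $n$ are both of exact order $n^\beta$. The value $\beta=0$ means no insertion.

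\begin{theorem}[Optimal Exponent]\label{trade}
In this setting, let Assumptions A1--A2 hold with a fixed $F\in C^3(\J)$ whose density satisfies $f'(C)\ne0$. Let $0<\alpha<1/2$, $\alpha\ne1/4$, and put
\[
\eta=\min\{1-2\alpha,\ \max\{1-4\alpha,\beta\}\}.
\]

\emph{(a)} If $\theta\ne0$, Algorithm~2 satisfies $\|\tilde\theta_{n+1}\|^2=O(n^{-\eta}\log n)$ almost surely. The sign of $\kappa$ need not be known.

\emph{(b)} No estimator satisfies $n^\eta\|\tilde\theta_{n+1}\|^2\to0$ in probability at every $\vt$ in a nonempty open subset of $\R^{d+2}$ contained in $\Theta\times\K$.
\end{theorem}

\begin{proof} See Appendix~C. \end{proof}

Here $\lambda_{\min}(V_n)$ has order $n^{1-2\alpha}$. The rate $\log n/\lambda_{\min}(V_n)$ is therefore attainable on open parameter sets exactly when $\beta\ge1-2\alpha$. In particular, the calibration condition cannot just be deleted from Theorem~\ref{main}.

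\section{Examples}

The following examples are analytical. All use independent standard normal noise.

\medskip\noindent\textbf{Example 1 (neither PE nor insertion).} Let $\varphi_k=(v_k,x_k^T)^T$, where $v_k$ is uniform on $[-1,1]$ and independent of the past, and $x_k$ is any uniformly bounded function of the past. Suppose that $\theta_1\ne0$ and that $p+q<1$ is known. Proposition~\ref{cal}(b) applies. Algorithm~1 has logarithmic regret however $x_k$ degenerates. It is strongly consistent under the Lai--Wei condition $\log\lambda_{\max}(V_n)=o(\lambda_{\min}(V_n))$.

\medskip\noindent\textbf{Example 2 (tracking).} Consider an FIR system with $\Theta\subset\{\theta':\theta_1'>0\}$ and known sign of $\kappa$. Let the reference $y_{k+1}^*$ be a bounded nonrandom signal plus a fresh variable $v_k$, uniform on a fixed interval. Assume, as \cite{G} does, that the closed-loop regressors obey A1. The controller of Corollary~\ref{track} has the form in Proposition~\ref{cal}(b), with $\varphi_k^1=(1/\hat\theta_{k,1},0,\dots,0)^T$. The tracking bound thus holds without insertion.

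\medskip\noindent\textbf{Example 3 (decaying inputs).} Take $C=1$ and $\alpha=1/8$ in Theorem~\ref{trade}. This is the bounded-input analogue of Example~2 of \cite{G}. The squared error $O(n^{-3/4}\log n)$ requires only order $n^{3/4}$ insertions, and no smaller power suffices. With no insertion, the optimal exponent is $1/2$.

\medskip\noindent\textbf{Example 4 (the numerator in \cite{G}).} We use the clock and notation of Algorithm~4 of \cite{G}, started at $k=2$ with a nonzero gain. Let $d=1$, $\Theta=[-1,1]$, $\theta=C=0$ and $p=q=1/4$. Insert one zero and one one in each period of length two. Put
\[
t_k=(\hat q_k-\hat p_k)/2,\qquad\varphi_k=\operatorname{sgn}(t_k)\,(k\log k)^{-1/2},\qquad\operatorname{sgn}0=1 .
\]
This regressor is bounded and adapted to the filtration used there.

The event $\{\inf_k(1-\hat p_k-\hat q_k)>0\}$ has positive probability. To see this, let a long initial stretch of inserted bits arrive unflipped, and apply the strong law to the rest. On this event the gains $\beta_k$ decrease to a positive limit, and $P_n^{-1}$ has order $\log\log n$. The bound of \cite[Theorem~7]{G} would then give $\hat\theta_n\to0$.

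On such a path the projection is eventually inactive, and the recursion reads
\[
P_{k+1}^{-1}\hat\theta_{k+1}-P_k^{-1}\hat\theta_k=\beta_k|\varphi_kt_k|+\beta_k\varphi_k(\tfrac12-s_{k+1})+O(\varphi_k^2).
\]
The martingale terms sum to $O(1+\sum_{k\le n}\varphi_k^2)$. Hence $\sum_{k\le n}|\varphi_kt_k|=O(\log\log n)$.

However, $t_{2l}$ is the mean of $l$ i.i.d., bounded, centered, nondegenerate variables. The almost sure central limit theorem \cite{LP} says that the logarithmically weighted empirical law of $\sqrt l\,t_{2l}$ converges almost surely to a nondegenerate normal law. Thus $(\log n)^{-1}\sum_{l\le n}l^{-1}I_{[\sqrt l|t_{2l}|\ge1]}$ has a positive limit. This gives $\sum_{k\le2n}|\varphi_kt_k|\ge\gamma\sqrt{\log n}$, a contradiction. That algorithm is therefore inconsistent with positive probability in this example.

\section{Concluding Remarks}

Under Assumptions A1--A3, the error bound $O(\log n/\lambda_{\min})$, logarithmic regret and the resulting tracking bound can be obtained with fixed memory whenever the received bits calibrate the attack in the sense of \eqref{CC}. Periodic insertion is one way to achieve this, and in the setting of Proposition~\ref{cal}(b) the sensor data suffice. Without calibration, Theorem~\ref{general} still bounds the error, and its exponent is optimal for the inputs of Theorem~\ref{trade}.

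The results are asymptotic and concern constant flipping probabilities. Algorithm~1 may have a long transient, because it tries one new anchor per block. Useful finite-time bounds, and a fixed-memory version of Theorem~\ref{general}, remain open.

\appendix
\section{Proofs of Lemmas \ref{df} and \ref{nf}}

For $m\in[0,1]$ and $r\in\R$, Hoeffding's lemma gives
\begin{equation}\label{hoef}
m\,e^{(1-m)r-r^2/8}+(1-m)\,e^{-mr-r^2/8}\le1 .
\end{equation}
Take $m=\mu_k$ and apply the maximal inequality for nonnegative supermartingales. For any $\F_k$-measurable $r_k$, with $\varepsilon_{k+1}=s_{k+1}-\mu_k$, we get
\begin{equation}\label{ville}
P\Big(\sup_n\sum_{k=k_0}^n\big(r_k\varepsilon_{k+1}-r_k^2/8\big)>x\Big)\le e^{-x}.
\end{equation}

\noindent\emph{Proof of Lemma~\ref{df}.} (i) This is the standard defensive forecasting argument. The exponential in $U_k$ is at most $e^2$, so $H_k$ is continuous by dominated convergence. By \eqref{hoef},
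\[
mU_k(m,1)+(1-m)U_k(m,0)\le\int W_k\,d\pi .
\]
In each case of \eqref{rule}, the left side at $m_k$ equals $\max_sU_k(m_k,s)$. Hence $\int W_{k+1}\,d\pi\le\int W_k\,d\pi$.

(ii) Put $\delta_k=\mu_k-m_k$. Applying \eqref{ville} to $-r_k$ gives a variable $\zeta$ with the stated tail such that
\[
\sum(\delta_kr_k-r_k^2/4)\le\zeta+\sum\big[(s_{k+1}-m_k)r_k-r_k^2/8\big].
\]
By \eqref{sector}, $|r_k-t\delta_k|\le\Delta_k$ for some $t\in[\rho,1]$. Therefore
\[
\delta_kr_k-\frac{r_k^2}4\ge\Big(t-\frac{t^2}2\Big)\delta_k^2-|\delta_k|\Delta_k-\frac{\Delta_k^2}2\ge\frac\rho4\delta_k^2-\frac3{2\rho}\Delta_k^2 .
\]
Summation proves the claim.\hfill$\square$

\medskip\noindent\emph{Proof of Lemma~\ref{nf}.} Completing the square shows, by induction, that $W_k\,d\pi$ is a multiple of $N(\hat z_k,P_k)$, with the updates \eqref{filter}. In particular, $P_{k+1}^{-1}=P_k^{-1}+\psi_k\psi_k^T/4$. For $r\sim N(\bar r,v)$,
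\[
\E\,e^{tr-r^2/8}=(1+v/4)^{-1/2}\exp\frac{t\bar r+t^2v/2-\bar r^2/8}{1+v/4}.
\]
Comparing $t=1-m$ with $t=-m$ shows that $H_k(m)$ has the sign of \eqref{root}. Thus Lemma~\ref{df}(i) applies, and the multiple is at most one. Comparing Gaussian densities gives
\[
\log W_{n+1}(z)\le\tfrac12\|z\|^2+\tfrac12\log\det P_{n+1}^{-1}.
\]

The function $h_k$ is $1$-Lipschitz, vanishes somewhere in $[0,1]$, and is affine on each side of that interval. Hence $|h_k(x)-xh_k'(x)|\le2$ on $\R$, and $\|\psi_k\|^2\le\uf^2M^2+5$ for every anchor. It follows that $\log W_{n+1}(z(\vt))\le K(1+\log n)$. Now apply Lemma~\ref{df}(ii) to $r_k=r_k(m_k,z(\vt))$, using \eqref{lin}.\hfill$\square$

\section{Proof of Proposition \ref{cal}}

(a) In a large block, the insertion slots alone contribute at least
\[
\gamma2^j\big[(q'-q)^2+(q'-q+\kappa'-\kappa)^2\big].
\]
The bracket is a positive definite quadratic form in $c'-c$.

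(b) For $y=(x_0,x_1,q,\kappa)$, put $\Gamma_y(v)=q+\kappa F(x_0+x_1v)$. Fix $R<\infty$. We first show that there is $\gamma_0>0$ with
\begin{equation}\label{rigid}
\|\Gamma_{y'}-\Gamma_y\|_{L^2(\nu)}\ge\gamma_0\|y'-y\|
\end{equation}
whenever $|x_0|,|x_1|,|x_0'|,|x_1'|\le R$, $|x_1|\ge b_*$, $(q,\kappa)$ is the true attack, and $(q',\kappa')$ lies in the closure of $\K$.

If not, there are pairs $y_i\ne y_i'$ along which the ratio of the two norms tends to zero. Pass to limits $y,y'$. An analytic function that vanishes $\nu$-almost everywhere vanishes on $\R$, because the support of $\nu$ has an accumulation point. Analyticity also makes $F$ strictly increasing.

Suppose first that $y\ne y'$. Then $\Gamma_y=\Gamma_{y'}$ on $\R$. Strict monotonicity shows that $\kappa'x_1'$ is nonzero and has the sign of $\kappa x_1$. Since $\K$ is a single half, $x_1'$ has the sign of $x_1$. Letting $v\to\pm\infty$ gives $(q',\kappa')=(q,\kappa)$. Injectivity of $F$ then gives $y'=y$, a contradiction.

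Suppose next that $y=y'$. Along a subsequence, $(y_i'-y_i)/\|y_i'-y_i\|$ tends to a unit vector $(\dot x_0,\dot x_1,\dot q,\dot\kappa)$. The corresponding directional derivative vanishes, so
\[
\dot q+\dot\kappa F(x_0+x_1v)+\kappa(\dot x_0+\dot x_1v)f(x_0+x_1v)=0\qquad(v\in\R).
\]
As $f$ is integrable, $\liminf|x|f(x)=0$ at both $+\infty$ and $-\infty$. This forces $\dot q=0$ and $\dot q+\dot\kappa=0$. Then $\dot x_0=\dot x_1=0$, again a contradiction. This proves \eqref{rigid}.

On the support of $\nu$, we also have $|\Gamma_{y'}-\Gamma_y|\le K\|y'-y\|$. Together with \eqref{rigid}, this yields
\[
\nu\big(|\Gamma_{y'}-\Gamma_y|\ge\tfrac12\gamma_0\|y'-y\|\big)\ge3\gamma_0^2/(4K^2).
\]
Fix $\vt'$. Apply this bound conditionally on $\mathcal G_k$, with $x_0=C-\theta^T\varphi_k^0$, $x_1=-\theta^T\varphi_k^1$, and the analogous primed values. In every designated slot, $|\mu_k(\vt')-\mu_k|\ge\gamma_0\|c'-c\|/2$ with conditional probability bounded away from zero. Azuma's inequality gives constants $\gamma_1,\gamma_2>0$, independent of $\vt'$, such that for large $j$,
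\[
P\big(D_{I_j}(\vt')<\gamma_12^j\|c'-c\|^2\big)\le\exp(-\gamma_22^j).
\]

Take a $2^{-j}$-net of $\Theta\times\K$ with $O(2^{j(d+2)})$ points. By the Borel--Cantelli lemma, almost surely the lower bound holds at all net points for all large $j$. The function $D_{I_j}^{1/2}$ is $K2^{j/2}$-Lipschitz. Hence, for all $\vt'$,
\[
D_{I_j}(\vt')^{1/2}\ge(\gamma_12^j)^{1/2}\|c'-c\|-K2^{-j/2}.
\]
Thus $D_{I_j}(\vt')\ge\frac12\gamma_12^j\|c'-c\|^2-K^22^{-j}$, which implies \eqref{CC}.\hfill$\square$

\section{Proof of Theorem \ref{trade}}

(a) If $\eta=0$, the claim follows from the compactness of $\Theta$. Otherwise, by Theorem~\ref{general}, it suffices to show that $\Lambda_n\ge\gamma n^\eta$ for large $n$. Define
\[
A_0=q'-q+(\kappa'-\kappa)F(C),\quad A_1=\kappa'\theta'-\kappa\theta,\quad A_2=\kappa'\theta'\theta'^T-\kappa\theta\theta^T .
\]
In a sensor slot, Taylor's formula gives, uniformly in $\vt'$,
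\[
\mu_k(\vt')-\mu_k=A_0-f(C)A_1^T\varphi_k+\tfrac12f'(C)\varphi_k^TA_2\varphi_k+O(\|\vt'-\vt\|\,\|\varphi_k\|^3).
\]
We have the identities
\[
\kappa\theta(\theta'-\theta)^T=A_2-A_1\theta'^T,\qquad(\kappa'-\kappa)\theta=A_1-\kappa'(\theta'-\theta).
\]
Since $\kappa\theta\ne0$, they bound first $\theta'-\theta$ and then $\kappa'-\kappa$. The definition of $A_0$ then bounds $q'-q$. Hence
\begin{equation}\label{jets}
\|\vt'-\vt\|^2\le K(A_0^2+\|A_1\|^2+\|A_2\|^2).
\end{equation}

Consider the later half of the sensor slots up to $n$. There, $n^\alpha\varphi_k$ is $(v_t,\dots,v_{t-d+1})^T$ multiplied by a diagonal matrix whose diagonal entries are bounded above and away from zero. Since $v_t$ has at least three support points, the monomials of degree at most two in $n^\alpha\varphi_k$ have a uniformly positive definite second-moment matrix. These monomial vectors are bounded, and they are independent along each residue class of $t$ modulo $d$. By Hoeffding's inequality and the Borel--Cantelli lemma, their Gram matrix is at least $\gamma nI$ for all large $n$, almost surely. The sensor slots therefore contribute to $D_n(\vt')$ at least
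\[
\gamma n\big(A_0^2+n^{-2\alpha}\|A_1\|^2+n^{-4\alpha}\|A_2\|^2\big)-Kn^{1-6\alpha}\|\vt'-\vt\|^2 .
\]
By \eqref{jets}, for large $n$ this is at least
\[
\gamma\big(n^{1-2\alpha}\|A_1\|^2+n^{1-4\alpha}\|\vt'-\vt\|^2\big).
\]
If $\beta>0$, the insertion slots add at least $\gamma n^\beta\|c'-c\|^2$. Thus $D_n(\vt')\ge\gamma n^\eta(\|A_1\|^2+|\kappa'-\kappa|^2)$. The identity $\kappa(\theta'-\theta)=A_1-(\kappa'-\kappa)\theta'$ gives $\Lambda_n\ge\gamma n^\eta$.

(b) We average Le Cam's two-point bound along a curve. Choose $\vt_0$ in the open set with $\theta_0\ne0$, and put $\theta_\tau=(1+\tau)\theta_0$.

If $\eta=1-2\alpha$, keep the attack fixed. Then $|\partial_\tau\mu_k(\vt_\tau)|\le Kt^{-\alpha}$ in the $t$th sensor slot, and the derivative is zero in insertion slots.

Otherwise, put $\kappa_\tau=\kappa_0/(1+\tau)$ and choose $q_\tau$ so that $q_\tau+\kappa_\tau F(C)$ is constant. The constant and linear Taylor terms do not depend on $\tau$. Hence $|\partial_\tau\mu_k(\vt_\tau)|\le Kt^{-2\alpha}$ in the $t$th sensor slot, and the derivative is bounded in insertion slots.

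Take $\tau_0>0$ so small that, on $[0,\tau_0]$, the curve stays in the open set and all the means stay bounded away from $0$ and $1$. In both cases, using $\alpha\ne1/4$ in the second,
\[
\sum_{k\le n}\big(\mu_k(\vt_\tau)-\mu_k(\vt_{\tau'})\big)^2\le Kn^\eta(\tau-\tau')^2 .
\]
The Kullback--Leibler divergence between the two laws of the data obeys a bound of the same form. Let $\delta_n=\gamma n^{-\eta/2}\le\tau_0/2$, with $\gamma$ small. By Pinsker's inequality, the laws at $\tau$ and $\tau+\delta_n$ are within $1/2$ in total variation.

For any estimator, let $p_n(\tau)=P_{\vt_\tau}(\|\hat\theta_{n+1}-\theta_\tau\|<\delta_n\|\theta_0\|/2)$. The events for $\tau$ and $\tau+\delta_n$ are disjoint. Therefore
\[
p_n(\tau)+p_n(\tau+\delta_n)\le3/2\qquad(0\le\tau\le\tau_0/2).
\]
Integration gives $\int_0^{\tau_0}(1-p_n(\tau))\,d\tau\ge\tau_0/8$. If $n^\eta\|\tilde\theta_{n+1}\|^2\to0$ in probability at every point of the curve, this integral would tend to zero by dominated convergence. This contradiction proves (b).\hfill$\square$

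\end{document}
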